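# Memoryless Modified Symmetric Rank-One Method for Nonsmooth Nonconvex Optimization with Wolfe Line Searches

Claude

*Autonomous unpublished manuscript*

**Abstract: Problem statement:** Quasi-Newton (QN) methods with a Wolfe line search are often applied to nonsmooth functions, although they can stall at nonstationary points. We ask whether a modified QN equation can give a memoryless method a convergence theory that needs neither smoothness nor convexity. **Approach:** The previous gradient in the QN equation is replaced by its projection on the step. A positive definite Symmetric Rank-One (SR1) update is formed from a scaled identity, and restarts are controlled by function values and a fixed schedule. The analysis rests on a Łojasiewicz inequality for convex combinations of subgradients taken at different points. **Results:** For a locally Lipschitz function with bounded initial level set, every infinite run with Wolfe steps has only Clarke stationary accumulation points. If the function is also definable in an o-minimal structure, the iterates have finite length and converge to one point. The values converge at the rate $o(k^{-1/3})$ for semialgebraic functions and R-linearly for piecewise affine functions, where $k$ counts line searches. In contrast, on one convex polyhedral function of four variables, suitable exact steps lead memoryless methods based on the ordinary or the Wei-Li-Qi equation to a nonminimizer, whatever their scaling. **Conclusion/Recommendations:** Under these assumptions, convergence of the whole sequence can be obtained with $O(n)$ storage and without null steps, gradient sampling or a bundle.

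**Key words:** Nonsmooth optimization, symmetric rank-one method, memoryless method, modified quasi-Newton equation, Łojasiewicz inequality

## INTRODUCTION

The subject of this study is the problem:

$$\min_{x\in\mathbb R^n} f(x) \tag{1}$$

where $f$ is locally Lipschitz and $n$ may be too large to store a matrix. We write $\partial f$ for the Clarke subdifferential and call $x$ stationary if $0\in\partial f(x)$.

Given $g_k\in\partial f(x_k)$, a QN method forms $p_k=-H_kg_k$ and sets $x_{k+1}=x_k+s_k$, where $s_k=\alpha_kp_k$ and $\alpha_k>0$. The step and the new subgradient satisfy the Wolfe conditions:

$$f_{k+1}\le f_k+c_1g_k^Ts_k \tag{2}$$

$$g_{k+1}^Ts_k\ge c_2g_k^Ts_k \tag{3}$$

Here $f_k=f(x_k)$ and $0<c_1<c_2<1$. The ordinary QN equation is $H_{k+1}y_k=s_k$, with $y_k=g_{k+1}-g_k$. A memoryless method builds $H_{k+1}$ from a multiple of the identity and the last step.

Modarres *et al.*[16] combined a memoryless SR1 update with the modified QN equation of Wei *et al.*[18]. They obtained global and R-linear convergence for twice differentiable, uniformly convex functions. For the BFGS update, Li and Fukushima[13] had shown that modifying the equation can remove the need for convexity. Our aim is to remove smoothness as well.

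Lewis and Overton[12] observed that BFGS with a Wolfe line search works well on nonsmooth functions. They posed the challenge of proving, for Lipschitz semialgebraic functions with bounded level sets and random initial data, that the iteration is well defined, that its accumulation points are stationary and that its values converge R-linearly. Scaled memoryless BFGS can fail on a simple convex function[1], and Xie[20] has recently given convex counterexamples for full BFGS.

Methods with general guarantees use additional devices. Conjugate subgradient and bundle methods[8,15,19] take null steps, and gradient sampling[4] evaluates gradients around the iterate. Their standard guarantees concern accumulation points. Convergence to a single point is known for proximal-type methods[2] and for descent methods under an additional regularity assumption[17]. It is also known for bounded subgradient sequences with steps of order $1/k$ in polynomially bounded structures[11].

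We construct a restarted memoryless SR1 method that asks only (2) and (3) of its line search. When the initial level set is bounded, we prove the following for every infinite run:

- All accumulation points are stationary (Theorem 3).
- For definable $f$, the iterates have finite length and converge. For semialgebraic $f$, the rate is polynomial (Theorem 5).
- For piecewise affine $f$, convex or not, the convergence is R-linear (Theorem 6).

For semialgebraic $f$ and almost every starting point, the usual bracketing line search with a random first trial is almost surely well defined and needs only ordinary gradients (Theorem 7). To our knowledge, convergence of the whole sequence on this class was not known for any method that uses only Wolfe line searches.

## MATERIALS AND METHODS

**Modified QN equation:** The method of[16] replaces $y_k$ by:

$$\tilde y_k=y_k+\frac{\phi_k}{\|s_k\|^2}s_k,\qquad \phi_k=2(f_k-f_{k+1})+(g_k+g_{k+1})^Ts_k \tag{4}$$

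We first show that no choice of scaling makes $y_k$ or $\tilde y_k$ sufficient for our purpose.

**Theorem 1:** Let $c_1\le 1/2$. There are a convex piecewise affine function on $\mathbb R^4$ with bounded level sets and a point $x_0$ with the following property. Consider any method that starts with $p_0=-g_0$ and produces descent directions from matrices:

$$H_{k+1}=\lambda_kI+C_k$$

where $C_k$ is symmetric with range in $\operatorname{span}\{s_k,y_k\}$, and either $H_{k+1}y_k=s_k$ or $H_{k+1}\tilde y_k=s_k$. Then there are exact line search steps satisfying (2) and (3) for which the iterates converge to a nonminimizer. The function is differentiable at every iterate.

**Proof:** Choose $v_0,\dots,v_3\in\mathbb R^4$ with Gram matrix:

$$\begin{pmatrix}X&Y\\Y&X\end{pmatrix},\qquad X=\begin{pmatrix}8&0\\0&64\end{pmatrix},\qquad Y=\begin{pmatrix}-1&8\\8&-48\end{pmatrix}$$

Both $X+Y$ and $X-Y$ are positive definite, so these vectors exist and form a basis. Put:

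$$f(x)=\max\Big\{v_0^Tx,\ \dots,\ v_3^Tx,\ -5-\sum_{i=0}^3v_i^Tx\Big\}$$

The level sets are bounded and the minimum value is $-1$. Write $[x]=(v_0^Tx,\dots,v_3^Tx)$, define $x_0$ by $[x_0]=(46,34,20,44)$ and take:

$$s_0=-3v_0,\qquad s_1=-\tfrac3{16}(8v_0+v_1)$$

Then $[x_1]=(22,34,23,20)$ and $[x_2]=(10,22,23,17)$. Each maximum is attained once, and $g_i=v_i$ for $i=0,1,2$.

Both steps are exact, since $g_1^Ts_0=g_2^Ts_1=0$. The decreases are $12$ and $11$, while $-g_0^Ts_0=24$ and $-g_1^Ts_1=12$. Hence (2) and (3) hold.

Moreover $\phi_0=0$, so in either case $p_1^Ty_0=-g_1^Ts_0=0$. Since $p_1$ is a descent direction in $\operatorname{span}\{v_0,v_1\}$, it is a positive multiple of $s_1$. Next, $g_2$ is orthogonal to both $s_1$ and $y_1$. Thus $C_1g_2=0$, and $p_2$ is a positive multiple of $-g_2$.

The map $Tv_i=v_{i+2}$, with indices modulo 4, is orthogonal, and $x_2=\frac12Tx_0$. On the cone $[x]>0$, the function $f$ is positively homogeneous and invariant under $T$. The two steps therefore repeat with $x_{k+2}=\frac12Tx_k$. Hence $x_k\to0$, and $f(0)=0>-1$. ∎

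In this example, every second gradient is orthogonal to the secant pair, and the method loses its previous direction. To prevent this, we replace $g_k$ by its projection on the search direction. Assuming $g_k^Tp_k<0$, define:

$$d_k=\frac{g_k^Tp_k}{\|p_k\|^2}p_k,\qquad \delta_k=\|d_k\|,\qquad e_k=g_{k+1}-d_k \tag{5}$$

The Wolfe conditions become:

$$f_k-f_{k+1}\ge c_1\delta_k\|s_k\|,\qquad e_k^Td_k\le-(1-c_2)\delta_k^2 \tag{6}$$

The curvature along the step is unchanged: $s_k^Te_k=s_k^Ty_k>0$. Adding a multiple of $s_k$, as in[13], we obtain the modified QN equation:

$$H_{k+1}y_k^*=s_k,\qquad y_k^*=e_k+\lambda_k^{-1}s_k \tag{7}$$

The SR1 update of $\lambda_kI$ for this equation is:

$$H_{k+1}=\lambda_kI+\frac{(s_k-\lambda_ky_k^*)(s_k-\lambda_ky_k^*)^T}{y_k^{*T}(s_k-\lambda_ky_k^*)}=\lambda_k\left(I-\frac{e_ke_k^T}{\|e_k\|^2+s_k^Ty_k/\lambda_k}\right) \tag{8}$$

It is positive definite for every $\lambda_k>0$.

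**Scaling factor:** Let $\nu_k$ be the distance from the origin to the segment $[d_k,g_{k+1}]$. By (6), $\nu_k<\delta_k$. If $\nu_k>0$, choose any:

$$\lambda_k\ge\frac{2s_k^Ty_k}{\nu_k(\delta_k-\nu_k)} \tag{9}$$

and set:

$$p_{k+1}=\begin{cases}-H_{k+1}g_{k+1}&\text{if }e_k^Tg_{k+1}>0\\-g_{k+1}&\text{otherwise}\end{cases} \tag{10}$$

**Theorem 2:** Suppose that $g_k^Tp_k<0$, that (3) holds and that $\nu_k>0$. Then $g_{k+1}^Tp_{k+1}<0$, and $d_{k+1}=\kappa w$ for some $\kappa\ge1$ and $w\in[d_k,g_{k+1}]$. In particular $\delta_{k+1}\ge\nu_k$. If $\|g_k\|,\|g_{k+1}\|\le G$, then:

$$\delta_{k+1}^{-2}\ge\delta_k^{-2}+a,\qquad a=\frac{(1-c_2)^2}{8G^2} \tag{11}$$

**Proof:** Drop the index $k$ and write $g=g_{k+1}$. Since $\nu>0$, we have $g\ne0$, so $g^Tp_{k+1}<0$.

If $e^Tg\le0$, then $g$ is the shortest vector of the segment. In this case $d_{k+1}=g$ and $\delta_{k+1}=\nu$.

Otherwise $b=e^Tg/\|e\|^2$ lies in $(0,1)$, because $e^Td<0$. The shortest vector is $v=g-be$, which is orthogonal to $e$. By (8):

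$$w:=\lambda^{-1}H_{k+1}g=v+\tau be,\qquad \tau=\frac{s^Ty/\lambda}{\|e\|^2+s^Ty/\lambda}\in(0,1)$$

Thus $w\in[v,g]$. With $E=b\|e\|$, we have:

$$g^Tw=\nu^2+\tau E^2\ge\nu^2+\tau^2E^2=\|w\|^2$$

Hence $d_{k+1}=\kappa w$ with $\kappa=g^Tw/\|w\|^2\ge1$. Also $\tau E^2\le s^Ty/\lambda$, so (9) gives:

$$\delta_{k+1}=\frac{g^Tw}{\|w\|}\le\nu+\frac{s^Ty}{\lambda\nu}\le\frac{\delta+\nu}{2}$$

In both cases, therefore, $\delta_{k+1}^2\le(\delta^2+\nu^2)/2$.

Finally, $\delta\le G$ and $\|e\|\le2G$. Taking $t=(1-c_2)\delta^2/(4G^2)\in(0,1)$ and using (6):

$$\nu^2\le\|d+te\|^2\le\delta^2-2t(1-c_2)\delta^2+4G^2t^2=\delta^2(1-2a\delta^2)$$

Hence $\delta_{k+1}^2\le\delta^2(1-a\delta^2)$, which implies (11). ∎

**Remark 1:** As $\lambda_k\to\infty$, the direction tends to the negative of the shortest vector of the segment. This is the direction of Wolfe's two-vector conjugate subgradient method[19], and (11) adapts the familiar estimate for it.

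**Description of algorithm:** Fix $\mu>0$ and an integer $N\ge1$. Define:

$$\omega(D)=\mu\sqrt D\,\ln(8+1/D),\qquad N_j=N\max\{2^i:\ i\ge0,\ (i+1)^22^i\text{ divides }j\} \tag{12}$$

Differentiation, using $\ln 8>2$, shows that $\omega$ is an increasing bijection of $(0,\infty)$. The number $N_j$ limits the length of the $j$th cycle. Schedules of this type go back to Luby *et al.*[14].

**Nonsmooth SR1 (NSR1) algorithm:**

- **Step 0:** Choose $x_0$ and $g_0\in\partial f(x_0)$. Set $k=0$ and $j=1$.
- **Step 1:** Begin cycle $j$. If $g_k=0$, stop. Otherwise set $k_j=k$ and $p_k=-g_k$.
- **Step 2:** Find $\alpha_k>0$ and $g_{k+1}\in\partial f(x_{k+1})$ satisfying (2) and (3).
- **Step 3:** If $\nu_k\le\omega(f_{k_j}-f_{k+1})$ or $k+1-k_j=N_j$, increase $k$ and $j$ by one and go to Step 1.
- **Step 4:** Compute $p_{k+1}$ from (8)-(10), increase $k$ by one and go to Step 2.

Apart from the line search, an iteration needs $O(n)$ operations and storage. No constant of $f$ has to be known.

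## RESULTS

**Convergence result:** Theorems 3, 5 and 6 and Lemma 1 use the following conditions.

**Assumptions:**

- (i) The function $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz and $\Omega=\{x:f(x)\le f_0\}$ is bounded.
- (ii) The sequence $\{x_k\}$ is an infinite run of NSR1, with any choices allowed by (2), (3) and (9).

If the algorithm stops in Step 1, it has found a stationary point. The existence of the steps is treated in Theorem 7.

Let $G>0$ be a Lipschitz constant of $f$ on $\{x:\operatorname{dist}(x,\Omega)<2\}$. Following Goldstein[7], put:

$$\partial_\rho f(x)=\operatorname{conv}\bigcup_{\|z-x\|\le\rho}\partial f(z),\qquad \sigma_\rho(x)=\operatorname{dist}(0,\partial_\rho f(x))$$

We need two properties of the schedule. First:

$$k_{J+1}\le\sum_{j\le J}N_j\le N\sum_{i\ge0}2^i\frac{J}{(i+1)^22^i}\le2NJ \tag{13}$$

Second, let $i\ge0$ be the least integer with $2^i\ge1/(a\varepsilon^2)$, and put $M(\varepsilon)=(i+1)^22^i$. Any $M(\varepsilon)$ consecutive cycles include one with $N_j\ge1/(a\varepsilon^2)$. As $\varepsilon\to0$, $M(\varepsilon)=O(\varepsilon^{-2}\ln^2(1/\varepsilon))$.

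**Lemma 1:** Suppose that $\sigma_\rho(x_{k_j})\ge\varepsilon$, where $\rho,\varepsilon>0$. Let $B$ be the closed ball of radius $\rho$ about $x_{k_j}$, and let $k\ge k_j$.

- (a) If $x_{k_j},\dots,x_k\in B$, then $\delta_k\ge\varepsilon$. Otherwise $f_{k_j}-f_k\ge c_1\rho\varepsilon$.
- (b) With $M=M(\varepsilon)$, we have $f_{k_j}-f_{k_{j+M}}\ge\min\{c_1\rho\varepsilon,\ \omega^{-1}(\varepsilon)\}$.

**Proof:** The set $K=\{\kappa v:\kappa\ge1,\ v\in\partial_\rho f(x_{k_j})\}$ is convex, and its elements have norm at least $\varepsilon$. At the start of each cycle, $d_k=g_k$. By Theorem 2 and induction, $d_k\in K$ as long as the iterates have stayed in $B$. Thus $\delta_k\ge\varepsilon$. If $x_{k+1}$ also lies in $B$, then $[d_k,g_{k+1}]\subset K$, and so $\nu_k\ge\varepsilon$.

If the iterates leave $B$, the steps up to the first exit have total length greater than $\rho$, and each has $\delta_i\ge\varepsilon$. Summing (6) completes (a).

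For (b), we may assume by (a) that $x_{k_j},\dots,x_{k_{j+M}}\in B$. One of these $M$ cycles has a limit $N_l\ge1/(a\varepsilon^2)$. If it took $N_l$ steps, then by (11) its last step would satisfy:

$$\delta_k^{-2}\ge G^{-2}+a(N_l-1)>aN_l\ge\varepsilon^{-2}$$

This contradicts (a). The cycle therefore ends by the first test of Step 3, and its decrease $D$ satisfies $\varepsilon\le\nu_k\le\omega(D)$. ∎

**Theorem 3:** Under the Assumptions, every accumulation point of $\{x_k\}$ is stationary. Moreover, for all $\rho,\varepsilon>0$ there is an index $k$ with $\sigma_\rho(x_k)<\varepsilon$ and:

$$k\le\frac{2NM(\varepsilon)\,(f_0-\min f)}{\min\{c_1\rho\varepsilon,\ \omega^{-1}(\varepsilon)\}} \tag{14}$$

**Proof:** Let $k_j<k<k_{j+1}$ and $D=f_{k_j}-f_k$. The cycle did not end at $x_k$. Theorem 2 thus gives $\delta_i\ge\delta_k\ge\nu_{k-1}>\omega(D)$ for $k_j\le i\le k$. By (6):

$$\|x_k-x_{k_j}\|\le\frac{D}{c_1\omega(D)}$$

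The values $f_k$ converge, so the right side tends to zero as $j\to\infty$. Every accumulation point $x^*$ is therefore an accumulation point of $\{x_{k_j}\}$.

Suppose that $0\notin\partial f(x^*)$. Since $\partial f$ is upper semicontinuous with compact convex values, $\sigma_{2\rho}(x^*)\ge\varepsilon$ for some $\rho,\varepsilon>0$. Then $\sigma_\rho(x_{k_j})\ge\varepsilon$ for infinitely many $j$. Lemma 1(b) contradicts the convergence of $f_k$.

For the last assertion, apply Lemma 1(b) to cycles $1,\ 1+M,\ 1+2M,\dots$, until one begins at a point with $\sigma_\rho<\varepsilon$. The total decrease is at most $f_0-\min f$, and (13) gives (14). ∎

For $\rho=\varepsilon$, the bound is of order $\varepsilon^{-4}$ up to logarithms. This is the power obtained by Zhang *et al.*[21] for a randomized method, although their bound counts oracle calls and (14) counts line searches.

**A Łojasiewicz inequality:** A function is semialgebraic if its graph is a finite union of sets given by finitely many polynomial equations and inequalities. "Definable" will mean definable in an o-minimal structure on the real field. This includes semialgebraic functions and functions built from them with $\exp$ and $\ln$. We use three published facts, the first two from[6] and the third from[5, Theorem 5.8].

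- **(F1)** Sets described by first-order formulas in definable sets are definable. A definable family of nonempty sets has a definable selection.
- **(F2)** A definable real function on $(0,\ell_1)$ is $C^1$ and monotone near $0$, and its derivative is definable. If it is bounded and semialgebraic, it has a convergent expansion at $0$ in nonnegative powers of $\ell^{1/m}$ for some integer $m$.
- **(F3)** If $f$ is definable and locally Lipschitz and $z$ is an absolutely continuous curve, then for almost every $\ell$ we have $(f\circ z)'(\ell)=v^Tz'(\ell)$ for all $v\in\partial f(z(\ell))$.

The inequality of Bolte *et al.*[3] bounds $\sigma_0(x)$ from below. That is not enough here, because $d_k$ combines subgradients from different points, which may cancel. Bounds for positive radii have been studied near minimizers with additional structure[9]. The next theorem needs no such structure. It follows Kurdyka's idea[10] of tracing a curve of worst points.

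**Theorem 4:** Let $f$ be definable and satisfy Assumption (i), and let $\bar f\in\mathbb R$. There are $\ell_0\in(0,1)$ and a continuous nondecreasing function $\psi:(0,\ell_0]\to(0,\infty)$, with $\int_0^{\ell_0}d\ell/\psi(\ell)<\infty$, such that:

$$\sigma_{\ell/(4G)}(x)\ge\psi(\ell)\qquad\text{whenever }x\in\Omega\text{ and }\ell=f(x)-\bar f\in(0,\ell_0] \tag{15}$$

If $f$ is semialgebraic, one can take $\psi(\ell)=c\ell^\theta$ with $c>0$ and $0\le\theta<1$.

**Proof:** The set $f(\Omega)$ is a finite union of points and intervals. Either (15) is vacuous for small $\ell_0$, or every value $\bar f+\ell$ with small $\ell>0$ is attained on $\Omega$. Assume the latter.

For small $\ell$, minimize $\|\sum_{i=0}^nw_iv_i\|$ over all $x,z_i,v_i,w_i$ satisfying:

$$x\in\Omega,\quad f(x)=\bar f+\ell,\quad \|z_i-x\|\le\frac{\ell}{4G},\quad v_i\in\partial f(z_i),\quad w_i\ge0,\quad \sum_{i=0}^n w_i=1$$

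The feasible set is nonempty and compact. By Carathéodory's theorem, the minimum $m(\ell)$ is the least value of $\sigma_{\ell/(4G)}$ on this level of $\Omega$. The graph of $\partial f$ is definable. By (F1) and (F2), we can choose minimizers $x(\ell),z_i(\ell),v_i(\ell),w_i(\ell)$ that are definable and $C^1$ for small $\ell>0$.

Put $r_i=z_i-x$ and $h_i=f(z_i)-\bar f$. Then:

$$\|r_i(\ell)\|\le\frac{\ell}{4G},\qquad \frac{3\ell}{4}\le h_i(\ell)\le\frac{5\ell}{4}$$

By (F2), the derivatives of $h_i$ and of the coordinates of $r_i$ have limits, possibly infinite, as $\ell\downarrow0$. By l'Hôpital's rule these equal the limits of $h_i/\ell$ and $r_i/\ell$. Hence:

$$\lim_{\ell\downarrow0}\|r_i'\|\le\frac1{4G},\qquad \lim_{\ell\downarrow0}h_i'\ge\frac34$$

By (F3) and continuity, $h_i'=v_i^Tz_i'$ for all small $\ell$. Since $\|v_i\|\le G$, it follows that for small $\ell$:

$$v_i^Tx'=h_i'-v_i^Tr_i'\ge\frac13,\qquad i=0,\dots,n$$

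Averaging with the weights $w_i$ gives $m(\ell)\|x'(\ell)\|\ge1/3$. Thus (15) holds with $\psi(\ell)=1/(3\|x'(\ell)\|)$.

The coordinates of $x(\ell)$ are bounded and monotone near zero, so $1/\psi$ is integrable. By (F2), $\psi$ is monotone on some $(0,\ell_0]$. If it is decreasing, replace it by the constant $\psi(\ell_0)$. In the semialgebraic case, differentiating the expansion in (F2) gives $\|x'(\ell)\|=O(\ell^{-\theta})$ with $0\le\theta<1$. ∎

The order of the radius cannot be improved: for $f(x)=|x|$ and $\bar f=0$, we have $\sigma_\ell(x)=0$.

**Convergence of the whole sequence:** We can now prove the main result.

**Theorem 5:** Let the Assumptions hold and let $f$ be definable. Then $\sum_k\|s_k\|<\infty$, and $\{x_k\}$ converges to a stationary point $x^*$. If $f$ is semialgebraic, there are $q>1/3$ and $q'>0$ such that:

$$f_k-f(x^*)=O(k^{-q}),\qquad \|x_k-x^*\|=O(k^{-q'})$$

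**Proof:** Let $\bar f=\lim f_k$ and $\ell_k=f_k-\bar f$. The values decrease strictly, so $\ell_k>0$. Take $\psi$ from Theorem 4 and define the nondecreasing function:

$$\chi(\ell)=\min\left\{\psi(\ell),\ \omega\!\left(\frac{c_1\ell\psi(\ell)}{4G}\right)\right\}$$

Consider a cycle with $\ell=\ell_{k_j}\le\ell_0$, and let $k_j\le k<k_{j+1}$. Apply Lemma 1(a) with $\rho=\ell/(4G)$ and $\varepsilon=\psi(\ell)$. Either $\delta_k\ge\psi(\ell)$, or $f_{k_j}-f_k\ge c_1\rho\varepsilon$. In the second case $k>k_j$ and the cycle did not end at $x_k$, so:

$$\delta_k\ge\nu_{k-1}>\omega(f_{k_j}-f_k)\ge\omega(c_1\rho\varepsilon)$$

In both cases $\delta_k\ge\chi(\ell)\ge\chi(\ell_k)$. By (6), for all large $k$:

$$\sum_{i\ge k}\|s_i\|\le\sum_{i\ge k}\frac{\ell_i-\ell_{i+1}}{c_1\chi(\ell_i)}\le\frac1{c_1}\int_0^{\ell_k}\frac{d\ell}{\chi(\ell)} \tag{16}$$

We check that the integral is finite. The function $1/\psi$ is integrable. Since $\psi$ is bounded, the second term in $\chi$ is at least a constant times $\sqrt{\ell\psi(\ell)}\,\ln(1/\ell)$ for small $\ell$. The Cauchy-Schwarz inequality gives:

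$$\int_0^{\ell_0}\frac{d\ell}{\sqrt{\ell\psi(\ell)}\,\ln(1/\ell)}\le\left(\int_0^{\ell_0}\frac{d\ell}{\psi(\ell)}\right)^{1/2}\left(\int_0^{\ell_0}\frac{d\ell}{\ell\ln^2(1/\ell)}\right)^{1/2}<\infty$$

The sequence thus has finite length and converges. Its limit $x^*$ is stationary by Theorem 3.

If $\psi(\ell)=c\ell^\theta$ with $0\le\theta<1$, then $\chi(\ell)$ is at least a constant times $\ell^{(1+\theta)/2}$, and (16) yields:

$$\|x_k-x^*\|=O\big(\ell_k^{(1-\theta)/2}\big) \tag{17}$$

Now let $f$ be semialgebraic. Increasing $\theta$ if necessary, assume $0<\theta<1$. For small $L$, consider the cycles with $\ell_{k_j}\in(L,2L]$. Lemma 1(b) applies to each of them with $\rho=L/(4G)$ and $\varepsilon=cL^\theta$.

The number $\omega^{-1}(\varepsilon)$ has order $\varepsilon^2/\ln^2(1/\varepsilon)$, and $2\theta<1+\theta$. Each block of $M(\varepsilon)$ such cycles therefore lowers $f$ by at least a constant times $L^{1+\theta}$. Their number is consequently:

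$$O\big(L^{-\theta}M(\varepsilon)\big)=O\big(L^{-3\theta}\ln^2(1/L)\big)$$

Summing over dyadic levels and using (13), we obtain $\ell_k\le L$ after $O(L^{-3\theta}\ln^2(1/L))$ iterations. Hence $\ell_k=O(k^{-q})$ for every $q<1/(3\theta)$, and we may choose $q>1/3$. By (17), we can take $q'=q(1-\theta)/2$. ∎

**Theorem 6:** Under the Assumptions, $\{x_k\}$ and $\{f_k\}$ converge R-linearly in each of the following cases:

- (a) $f$ is piecewise affine with finitely many polyhedral pieces, not necessarily convex.
- (b) $f$ is convex, and $f(x)-\min f\ge\gamma\operatorname{dist}(x,\arg\min f)$ on $\Omega$ for some $\gamma>0$.
- (c) $f$ is strongly convex with a Lipschitz gradient.

**Proof:** Keep the notation $\bar f$ and $\ell_k$. We first show that (15) holds with a constant $\psi=c>0$ in cases (a) and (b).

In case (a), each $\partial_\rho f(x)$ is the convex hull of a subset of one finite set of gradients. Hence $\sigma_\rho(x)$ takes finitely many values. By Theorem 4, the left side of (15) is positive, so it is bounded away from zero.

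In case (b), Theorem 3 gives $\bar f=\min f$. Let $x\in\Omega$ have small $\ell=f(x)-\bar f>0$, and let $\hat x$ be its nearest minimizer. For $\|z-x\|\le\ell/(4G)$ and $v\in\partial f(z)$, convexity gives:

$$v^T(x-\hat x)\ge f(z)-\bar f-G\|z-x\|\ge\frac\ell2\ge\frac\gamma2\|x-\hat x\|$$

This inequality passes to convex combinations, so $c=\gamma/2$ works.

In both cases, Lemma 1(b) shows that for large $j$ the next $M(c)$ cycles lower $f$ by at least $c_1c\,\ell_{k_j}/(4G)$. Thus $\ell_{k_j}$ decays geometrically in $j$. By (13), iteration $k$ belongs to a cycle with $j>k/(2N)$, so $\ell_k$ decays geometrically in $k$. The derivation of (17) used only (15), and it gives the assertion for the iterates.

In case (c), let $L_1$ be the convexity modulus and $L_2$ the Lipschitz constant of the gradient. At $k=k_j$ we have $p_k=-g_k$, and (3) gives $\alpha_k\ge(1-c_2)/L_2$. By (2):

$$f_k-f_{k+1}\ge\frac{c_1(1-c_2)}{L_2}\|g_k\|^2\ge\frac{2c_1(1-c_2)L_1}{L_2}\,\ell_k$$

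The conclusion follows from (13) and $\frac12L_1\|x_k-x^*\|^2\le\ell_k$. ∎

**Existence of the steps:** The bracketing search of[12] begins with the bounds $l=0$ and $u=\infty$. A trial step that violates (2) becomes $u$. A trial that satisfies (2) but violates (3) becomes $l$. Otherwise it is accepted. The next trial is $(l+u)/2$ if $u<\infty$, and $2l$ if $u=\infty$. The termination argument below is essentially that of[12].

**Theorem 7:** Let $f$ be semialgebraic and locally Lipschitz with bounded level sets. Draw the first trial of each search independently from a distribution on $(0,\infty)$ without atoms. For almost every $x_0$, with probability one, every search terminates and $f$ is $C^1$ near every trial point. Hence NSR1 either stops at a stationary point or satisfies Assumption (ii).

**Proof:** A semialgebraic function is $C^1$ outside a closed semialgebraic set of dimension less than $n$[6]. That set lies in the zero set of a nonzero polynomial $P$. Almost every $x_0$ has $P(x_0)\ne0$.

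Suppose that $P(x_k)\ne0$. Then $t\mapsto P(x_k+tp_k)$ has finitely many zeros. All trial steps are rational multiples of the first, so with probability one they avoid these zeros. By induction, it remains only to prove that the search terminates.

Put $h(t)=f(x_k+tp_k)-f_k-c_1tg_k^Tp_k$. Since $f$ is bounded below, $u$ eventually becomes finite. From then on:

$$h(l)\le0<h(u),\qquad h'(l)<0$$

If the search never ended, $l$ and $u$ would converge to some $t^*$ with $h(t^*)=0$. If $l=t^*$ at some stage, then $h<0$ just to the right of $t^*$, which contradicts $h(u)>0$. Otherwise $l$ approaches $t^*$ strictly from the left. The semialgebraic function $h'$ has constant sign just to the left of $t^*$, so it is negative there. This gives $h(l)>0$ for $l$ near $t^*$, again a contradiction. ∎

## DISCUSSION

Theorem 1 shows that rescaling alone cannot extend the method of[16] to all Wolfe steps on nonsmooth convex functions. NSR1 converges R-linearly to the minimizer of the same example. Equation (7) keeps a combination of earlier subgradients inside the search direction, so that no bundle has to be stored.

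Function values also play a different role than in (4). They do not refine the curvature estimate. Instead they end a cycle before its slope becomes too small for the decrease already made. Together with Theorem 4, this gives finite length.

The results have several limits:

- Equation (7) retains the curvature $s_k^Ty_k$, up to the added multiple of $\|s_k\|^2$, but it is not a small perturbation of the ordinary QN equation.
- The rates count line searches. We give no bound on the number of evaluations within one search.
- For functions that are not semialgebraic, the existence of an infinite run is an assumption.
- Theorem 1 concerns a particular starting point and particular exact steps.
- Of the three properties sought in[12] for BFGS, we obtain the first two for NSR1, with random trial steps. R-linear convergence is proved only in the cases of Theorem 6.

No numerical experiments are reported, and we make no claim about practical speed.

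## CONCLUSION

A modified QN equation, an explicit scaling and a restart rule yield a positive definite memoryless SR1 method for locally Lipschitz functions with a bounded initial level set. Every infinite run with Wolfe steps has only stationary accumulation points. On definable functions the whole sequence converges. The rate per iteration is polynomial in the semialgebraic case and R-linear in the piecewise affine case. Theorem 4 is independent of the algorithm and may also be useful for bundle and gradient sampling methods.
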